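# A Short Proof of Polynomial Flow-Cut Gaps in Directed Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chuzhoy and Khanna proved that in $n$-vertex directed graphs, the gap between maximum multicommodity flow and minimum multicut can be $\tilde\Omega(n^{1/7})$, and so can the gap between maximum concurrent flow and non-bipartite sparsest cut. Their instances are acyclic. We give a short deterministic proof of this theorem. The vertices of our graph are points of a three-dimensional grid. Linear potential functions show that all source-sink paths are long, and one application of the Cauchy–Schwarz inequality bounds the cost of every cut, for both problems at once.

We then show that a random induced subgraph of the same instance improves both lower bounds to $\tilde\Omega(n^{1/6})$. All our instances are acyclic, with unit capacities and unit demands.

**Keywords:** Directed Multicut, Directed Sparsest Cut, Multicommodity Flow, Concurrent Flow, Integrality Gaps.

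## 1. INTRODUCTION

A cut in a network limits the flow that the network can carry. With one source and one sink this limit is always attained [8]. With many source-sink pairs it need not be, and the worst-case ratio between the best cut and the best flow is called the *flow-cut gap*. This ratio is also the integrality gap of the standard linear program for the cut problem, so it limits the algorithms that round this program. In undirected graphs the gap is logarithmic [13, 9]. In directed graphs it is polynomial, and the purpose of this paper is to give a simple reason why. We first recall the two problems and what is known about them.

**Directed Multicut:** We are given an $n$-vertex directed graph and $K$ source-sink pairs. A set of edges *separates* a pair if it meets every path from the source to the sink. A *multicut* is a set of edges that separates all pairs, and we seek a smallest one. The corresponding flow problem, *maximum multicommodity flow*, asks for the largest total flow between the pairs when every edge has capacity 1.

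Saks, Samorodnitsky and Zosin [15] showed that the gap can approach $K$, but their graphs are exponentially large. The first lower bound polynomial in $n$ was the $\tilde\Omega(n^{1/7})$ bound of Chuzhoy and Khanna [6]. Bodwin, Hoppenworth and Trabelsi [3] generalized that construction so that any bridge-free path system can be plugged into it. Their proof closely follows the original and recovers the same exponent. The upper bound was reduced to $O(\sqrt{n\log n})$ by Cheriyan, Karloff and Rabani [5], to $O(\sqrt n)$ by Gupta [10], to $\tilde O(n^{11/23})$ by Agarwal, Alon and Charikar [1], and recently to $n^{1/3+o(1)}$ by Bodwin and Samborska [4]. To our knowledge, $1/7$ has remained the best exponent in a lower bound.

**Directed Sparsest Cut:** On the same input, the *sparsity* of a set of edges that separates at least one pair is its size divided by the number of pairs it separates. We seek a set of minimum sparsity. This is the *non-bipartite* version of the problem, and the only one we consider. The corresponding flow problem, *maximum concurrent flow*, asks for the largest $\lambda$ such that all pairs can send $\lambda$ units simultaneously. Hajiaghayi and Räcke [12] bounded this gap by $O(\sqrt n)$. The best previous bounds we know of are again $\tilde\Omega(n^{1/7})$ [6] and $n^{1/3+o(1)}$ [4].

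**Our Results and Techniques:** We give a new proof of the flow-cut gap theorem of Chuzhoy and Khanna [6, Theorem 1.1], in the following form.

**THEOREM 1.1.** *For every sufficiently large $n$, there is an explicit $n$-vertex directed acyclic instance, with unit capacities and demands, in which the ratio of minimum multicut to maximum multicommodity flow and the ratio of minimum sparsity to maximum concurrent flow are both $\Omega(n^{1/7}/\log n)$.*

The proof in [6] builds a random graph that is expensive to cut but may have short source-sink paths. It then builds a second graph, the labeling scheme, in which no pair can be connected through the edges of another type of pair, and takes a product of the two. A sequence of averaging arguments carries the cut bound over to the product. A further iterative argument gives the result for sparsest cut.

We build one graph directly, and we let a pair use the edges of any other pair. Each pair has a linear *potential* that must rise by about $L$ between its source and its sink, and no edge between non-terminals raises any potential by 2 or more. So all source-sink paths are long. To separate a pair, a cut must contain $L$ *windows*, which are discrete line segments whose slope depends on the pair. Segments of different slopes overlap little, so the size of a cut is at least proportional to the number of pairs it separates. This bounds the sparsest cut, and the multicut bound is a special case.

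The windows are much larger than necessary. Keeping only a polylogarithmic number of random points from a typical window saves almost a factor of $L$ in the number of vertices, and gives a better exponent.

**THEOREM 1.2.** *For every sufficiently large $n$, there exists an $n$-vertex directed acyclic instance, with unit capacities and demands, in which both ratios of Theorem 1.1 are $\Omega(n^{1/6}/\log^{4/3}n)$.*

The construction in [6] gives $\Omega(n^{1/7}/\log^{4/7}n)$. Theorem 1.1 differs from this only in the power of the logarithm, and Theorem 1.2 exceeds it by a polynomial factor. We do not address the hardness of approximation results of [6].

Several ingredients are borrowed. From [6] we take the use of vertex cuts, the complete connections between consecutive vertex sets of a pair, and the edges that skip layers. Our potentials use the convexity of the parabola $(i,i^2)$, as does the labeling scheme of [6]. That scheme was used independently by Guruswami and Talwar [11], and it refines an idea of Andrews and Zhang [2]. Certifying each pair's distance by its own coordinate is in the spirit of [15]. The overlap estimate in Lemma 3.4 is a discrete form of Córdoba's argument for the planar Kakeya problem [7]. What is new here is the use of one family of linear functions both to keep paths long and to make cuts expensive.

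**Organization:** Section 2 contains the standard passage from vertex cuts to edge cuts. Section 3 proves Theorem 1.1. Section 4, which is not needed for Theorem 1.1, proves Theorem 1.2.

## 2. PRELIMINARIES

We write $[m]=\{1,\dots,m\}$.

**Vertex version:** A *vertex instance* is a directed acyclic graph with $K$ source-sink pairs, formed by $2K$ distinct *terminals*, and $N$ other vertices, called *non-terminals*. Sources have no incoming edges, sinks have no outgoing edges, and no edge joins two terminals. A set of non-terminals *separates* a pair if it meets every path from the source to the sink. We look for instances with the following two properties, for some $D,\alpha>0$.

- **(C₁)** Every path from a source to its sink contains at least $D$ non-terminals.
- **(C₂)** For every $m$, any set of non-terminals that separates $m$ pairs has size at least $\alpha m$.

**LEMMA 2.1.** *A vertex instance satisfying (C₁) and (C₂) yields an acyclic instance of the edge problems, on $2N+2K$ vertices, in which both flow-cut ratios are at least $\alpha KD/N$.*

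**PROOF.** Split each non-terminal $v$ into two copies joined by an edge $v^{\rm in}\to v^{\rm out}$. The old edges entering $v$ now enter $v^{\rm in}$, and those leaving $v$ now leave $v^{\rm out}$. The graph remains acyclic. Every pair is connected, by (C₂) applied to the empty set.

By (C₁), every flow path uses at least $D$ of the $N$ new edges. So the maximum multicommodity flow is at most $N/D$, and the maximum concurrent flow is at most $N/(KD)$.

Suppose that an edge set $E'$ separates $m$ pairs. For each edge of $E'$, choose a non-terminal that has a copy incident to this edge. The chosen vertices separate the same $m$ pairs in the vertex instance, and possibly more, so $|E'|\ge\alpha m$ by (C₂). Thus the minimum sparsity is at least $\alpha$, and the minimum multicut is at least $\alpha K$. □

## 3. INTEGRALITY GAP

Fix an integer $L\ge2$, and let $\Lambda=1+\frac12+\dots+\frac1L$, so that $\ln L\le\Lambda\le1+\ln L$. We construct a vertex instance $G$ with $K=L^5$ and $N=O(L^7)$. We then prove (C₁) with $D=L/2$, and (C₂) with $\alpha=L^2/(13\Lambda)$.

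### 3.1 Constructing Graph $G$

A *point* is a triple $v=(h,x,y)$, where $h$ and $y$ are integers and $x$ is an integer multiple of $1/L$. We call $h$ the *layer* of $v$. For each $i\in[L]$, define the *potential*
$$\varphi_i(h,x,y)=y+ix-i^2h .$$
Any two potentials are related by
$$\varphi_{i+d}-\varphi_i=d\,(x-2ih)-d^2h. \tag{1}$$

There is a source-sink pair $(s_r,t_r)$ for each triple $r=(i,a,b)\in[L]\times[L^2]\times[L^2]$. We call $i$ the *type* of the pair. For each layer $h\in[2L]$ and each $j\in\{0,\dots,L-1\}$, pair $r$ has a *window*
$$W_r(h,j)=\bigl\{\,v=(h,x,y)\ :\ \lfloor x\rfloor=a+2ih,\quad \lfloor\varphi_i(v)\rfloor=bL+j\,\bigr\}.$$
The first condition allows $L$ values of $x$, and for each of them the second allows exactly one $y$. So every window has exactly $L$ points, and their $x$-coordinates are distinct. We regard windows with different indices $(r,h,j)$ as different.

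The non-terminals of $G$ are the points that lie in some window. For every pair $r$, we add the following edges:

- from $s_r$ to every point of $W_r(h,0)$, for all $h$;
- from every point of $W_r(h,j)$ to every point of $W_r(h',j+1)$, for all $h<h'$ and $0\le j\le L-2$;
- from every point of $W_r(h,L-1)$ to $t_r$, for all $h$.

This completes the construction. The layer increases along every edge between non-terminals, so $G$ is acyclic. A point in a window of type $i$ has $h\in[2L]$, $0<x\le6L^2$ and $0\le\varphi_i\le2L^3$. Hence $|y|=|\varphi_i-ix+i^2h|\le10L^3$. There are thus $O(L)$ choices for $h$ and $O(L^3)$ choices for each of $x$ and $y$, and $N=O(L^7)$.

### 3.2 Fractional Solution

The next lemma is the reason a pair gains nothing from the edges of other pairs.

**LEMMA 3.1.** *Along any edge between non-terminals, every potential increases by less than 2.*

**PROOF.** Suppose that the edge was added for a pair of type $i$, and let $\Delta$ denote change along the edge. Then $\Delta h\ge1$. The value $\lfloor\varphi_i\rfloor$ increases by exactly 1, so $\Delta\varphi_i<2$. The value $x-2ih$ lies in $[a,a+1)$ at both endpoints, so it changes by less than 1 in absolute value. By (1), for every integer $d$ with $i+d\in[L]$,
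$$\Delta\varphi_{i+d}-\Delta\varphi_i\le|d|-d^2\le0. \qquad\square$$

**LEMMA 3.2.** *Every path from $s_r$ to $t_r$ contains at least $L/2$ non-terminals.*

**PROOF.** Let $r=(i,a,b)$, and let $v_1,\dots,v_q$ be the internal vertices of the path, all of which are non-terminals. The edges at $s_r$ and $t_r$ force $\varphi_i(v_1)<bL+1$ and $\varphi_i(v_q)\ge bL+L-1$. By Lemma 3.1,
$$L-2<\varphi_i(v_q)-\varphi_i(v_1)\le2(q-1). \qquad\square$$

This is property (C₁) with $D=L/2$.

### 3.3 Integral Solution

Call a family of windows *admissible* if, for every pair and every layer, it contains at most one window of that pair in that layer. We show that a cut must contain a large admissible family, and that such a family covers many points.

**LEMMA 3.3.** *If a set $S$ of non-terminals separates $m$ pairs, then there is an admissible family of $mL$ windows, each contained in $S$.*

**PROOF.** Let $r$ be a separated pair. We try to build a path from $s_r$ greedily. Start with $j=0$, and scan the layers $h=1,\dots,2L$ in order. If $W_r(h,j)$ has a point outside $S$, append this point to the path and increase $j$ by 1. Otherwise, record the window $W_r(h,j)$ and leave $j$ unchanged.

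If $j$ reached $L$, we could append $t_r$ and obtain a path that avoids $S$. So $j$ increases fewer than $L$ times, and we record windows in at least $L$ distinct layers. Take $L$ recorded windows for each separated pair. □

**LEMMA 3.4.** *The union of an admissible family of $M$ windows has at least $ML/(13\Lambda)$ points.*

**PROOF.** Let $\mathcal F$ be the family, and assume $M\ge1$. Fix $W\in\mathcal F$, belonging to pair $(i,a,b)$ and layer $h$. We claim that
$$\sum_{W'\in\mathcal F}|W\cap W'|\le13L\Lambda. \tag{2}$$
Suppose that $W'\in\mathcal F$ belongs to pair $(i+d,a',b')$ and shares a point $v$ with $W$. Then $W'$ also lies in layer $h$, and
$$a'=a-2dh,\qquad b'=\lfloor\varphi_{i+d}(v)/L\rfloor .$$
If $d=0$, then the two pairs coincide, so $W'=W$ by admissibility. This term contributes $L$.

Now fix $d\ne0$. Within layer $h$, identity (1) says that $\varphi_{i+d}-\varphi_i=dx+\text{const}$. We use this twice.

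- On $W$, each of $\varphi_i$ and $x$ varies by less than 1. So $\varphi_{i+d}$ varies by less than $1+|d|\le L$, and $b'$ has at most two possible values. By admissibility, at most two windows of type $i+d$ in $\mathcal F$ meet $W$.
- On $W\cap W'$, each of $\varphi_i$ and $\varphi_{i+d}$ varies by less than 1. So $x$ varies by less than $2/|d|$. The points of $W$ have distinct $x$-coordinates, which are multiples of $1/L$. Therefore $|W\cap W'|\le2L/|d|+1\le3L/|d|$.

The sum in (2) is thus at most $L+\sum_{0<|d|<L}6L/|d|\le13L\Lambda$, as claimed.

Let $c(v)$ be the number of windows of $\mathcal F$ that contain $v$. Then $\sum_vc(v)=ML$, and summing (2) over $W$ gives $\sum_vc(v)^2\le13ML\Lambda$. By the Cauchy–Schwarz inequality, the number of points with $c(v)>0$ is at least
$$\frac{(ML)^2}{13ML\Lambda}=\frac{ML}{13\Lambda}. \qquad\square$$

**PROOF OF THEOREM 1.1.** Lemmas 3.3 and 3.4 give (C₂) with $\alpha=L^2/(13\Lambda)$, and Lemma 3.2 gives (C₁) with $D=L/2$. By Lemma 2.1, we obtain an acyclic instance on $O(L^7)$ vertices in which both ratios are at least
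$$\frac{\alpha KD}{N}=\frac{L^2}{13\Lambda}\cdot\frac{L^5\cdot L/2}{O(L^7)}=\Omega\!\left(\frac{L}{\log L}\right).$$
Given $n$, take $L=\lfloor\varepsilon n^{1/7}\rfloor$ for a small constant $\varepsilon>0$, and add isolated vertices to reach exactly $n$. □

Since (C₂) holds for every $m$, the multicut bound survives, up to a constant factor, when the cut need only separate a fixed positive fraction of the pairs. This includes the bicriteria statement of [6, Theorem 3.1].

## 4. A LARGER INTEGRALITY GAP

We now discard most non-terminals of $G$. Doing so cannot shorten a path, so we only need to preserve a form of Lemma 3.4. We use the standard Chernoff bound [14]: a sum of independent $0/1$ random variables with mean $\mu$ is smaller than $\mu/2$ with probability at most $e^{-\mu/8}$.

Let $V$ be the set of non-terminals of $G$, and let $p=1000\Lambda^2/L$. Assume that $L$ is large enough that $p\le1$.

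**LEMMA 4.1.** *There is a set $U\subseteq V$ with $|U|\le2pN$ such that, for every $M\ge1$, the union of any admissible family of $M$ windows contains at least $36\Lambda M$ points of $U$.*

**PROOF.** Put each point of $V$ into $U$ independently with probability $p$. By Markov's inequality, $|U|>2pN$ with probability at most $1/2$.

Fix an admissible family of $M$ windows. By Lemma 3.4, the expected number of points of $U$ in its union is at least $pML/(13\Lambda)\ge72\Lambda M$. So there are fewer than $36\Lambda M$ such points with probability at most $e^{-9\Lambda M}\le L^{-9M}$.

The graph has $2L^7\le L^8$ windows, so there are at most $L^{8M}$ families of size $M$. The probability that some admissible family fails is therefore at most $\sum_{M\ge1}L^{-M}=1/(L-1)<1/2$. Hence both requirements hold with positive probability. □

**PROOF OF THEOREM 1.2.** Let $G'$ be the subgraph of $G$ induced by $U$ and the terminals. It has $K=L^5$ pairs and $O(L^6\Lambda^2)$ non-terminals, and it inherits (C₁) with $D=L/2$.

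Suppose that $S\subseteq U$ separates $m\ge1$ pairs in $G'$. Then $S\cup(V\setminus U)$ separates these pairs in $G$. By Lemma 3.3, this set contains the union of an admissible family of $mL$ windows. Every point of $U$ in this union lies in $S$, so Lemma 4.1 gives $|S|\ge36\Lambda mL$. Thus $G'$ satisfies (C₂) with $\alpha=36\Lambda L$.

By Lemma 2.1, we obtain an acyclic instance on $O(L^6\log^2L)$ vertices in which both ratios are at least
$$\frac{36\Lambda L\cdot L^5\cdot L/2}{O(L^6\Lambda^2)}=\Omega\!\left(\frac L{\log L}\right).$$
Given $n$, take $L=\lfloor\varepsilon(n/\log^2n)^{1/6}\rfloor$ for a small constant $\varepsilon>0$, and add isolated vertices. Both ratios are then $\Omega(n^{1/6}/\log^{4/3}n)$. □
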